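# When Do Variational Tempered Posteriors Learn a Markov Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, a tempered posterior converges in Hellinger distance once the prior gives enough mass to Kullback–Leibler neighborhoods of the truth. The PAC-Bayes bounds that extend this principle to Markov models control a Rényi divergence between laws of whole trajectories, which can be small even when the transition kernel is wrong. In this paper we determine the chains for which prior mass alone suffices to learn the kernel. Tempered posteriors and their variational approximations are almost surely consistent under every prior with Kullback–Leibler support if and only if the stationary data-generating chain is α-mixing up to a finite period. For every stationary chain we also compute the worst-case risk at a given prior mass rate, up to constants that depend only on the temperature. The rate for independent data survives exactly when the chain has a spectral gap, and geometric ergodicity does not guarantee it. We illustrate the results on renewal and autoregressive models, and extend the upper bound to non-stationary chains and misspecified models.

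## 1. Introduction

This paper characterizes the Markov chains whose transition kernels are learned by tempered posteriors, and by their variational Bayes (VB) approximations, under a prior mass condition alone. In the i.i.d. setting, raising the likelihood to a power $\alpha\in(0,1)$ removes the need for tests and entropy conditions. Kullback–Leibler (KL) support gives Hellinger consistency [25], prior mass determines a rate of convergence [10, 29], and VB approximations inherit that rate [4].

Banerjee, Rao and Honnappa [7] carried this theory over to α-mixing Markov chains, with the aim of relating the risk to the ergodic properties of the chain. Their loss is the Rényi divergence between laws of the entire sample. For independent data this is $n$ times a divergence between marginals, so it controls the quantity being estimated. For Markov data it need not. Example 2.1 below satisfies the hypotheses of [7, Theorem 3.1], yet every distribution on the parameter space satisfies the resulting bound for large $n$. This suggests a question:

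*For which chains does prior mass force the tempered posterior to learn the transition kernel, and at what rate?*

We measure the error by the squared Hellinger distance between rows of the kernels, averaged over the true invariant law.

Earlier work gives sufficient conditions for related conclusions. Ghosal and van der Vaart [14, Theorem 5] obtain Hellinger rates for the ordinary posterior under entropy conditions and two-sided Doeblin bounds on every kernel in the model; see also [26]. On finite state spaces, the Rényi divergence rate has recently been compared with row-wise Hellinger distances under Doeblin conditions [9, Lemma 4.2], [20, Proposition 7.1]. The two-state example in [20, Example 7.3] shows that such a comparison cannot be uniform over chains. Sart [24] needs no mixing for a Hellinger loss weighted by the observed states. His passage to the invariant law uses β-mixing and a lower bound on the invariant density, and the corresponding step in [8] uses geometric α-mixing.

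PAC-Bayes bounds with a KL complexity term are available under a pseudo-spectral gap [3, 15] or a uniform conditional mixing assumption [1]. The bound of [2] allows α-mixing but replaces KL by a $\chi^2$-type divergence. We know of no earlier necessary and sufficient condition for the question above, and of no bound for it that is sharp for each chain.

In Section 2 we bound the kernel risk in terms of a function $\Psi$ that depends only on the true chain (Theorem 2.1). The other kernels in the model are unrestricted, and the variance condition of [7] is not needed. The main step is an inequality that converts mutual information into control of occupation measures.

Section 3 contains the two main results. Theorem 3.1 shows that α-mixing up to a finite period, with no rate, is necessary and sufficient for consistency under all priors with KL support. Theorem 3.2 shows that the bound of Section 2 is sharp for every stationary chain, with no assumption of reversibility or irreducibility. At prior mass rate $\epsilon$, the risk is $O(\epsilon^{b/(b+1)})$ under polynomial mixing of order $b$ and $O(\epsilon\log(1/\epsilon))$ under geometric mixing. Over these classes, no estimator improves either rate. Sections 4 and 5 treat non-stationary chains and misspecified models. The longer proofs are in the appendices.

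### 1.1 Notations and Definitions

The state space $S$ is a standard Borel space with at least two points. The data $X^n=(X_0,\dots,X_n)$ come from a Markov chain with kernel $P$ and initial law $q^{(0)}$, and $q$ is a fixed invariant probability of $P$. We write $q(g)=\int g\,dq$. Variances, norms and inner products of functions on $S$ refer to $q$. The KL divergence is $\mathcal K$, and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

A *model* is a family of kernels $P_\theta$ and initial laws $q^{(0)}_\theta$, indexed by a standard Borel space $\Theta$. The index $\theta_0$ denotes the truth, which need not belong to $\Theta$. The kernels, including $P$, have jointly measurable densities $p_\theta(y|x)$ with respect to a reference kernel $\nu(x,dy)$. The initial laws likewise have densities with respect to a common measure. Lebesgue and counting measure, used in [7], are special cases. Using the likelihood conditional on $X_0$ amounts to taking $q^{(0)}_\theta=q^{(0)}$ for all $\theta$.

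Let $P^{(n)}_\theta$ be the law of $X^n$ under $\theta$, with density $p^{(n)}_\theta$, and let $r_n(\theta)=\log(p^{(n)}_{\theta_0}/p^{(n)}_\theta)(X^n)$. Given a prior $\pi$ and $\alpha\in(0,1)$, the *tempered posterior* is $\pi_{n,\alpha}(d\theta)\propto e^{-\alpha r_n(\theta)}\pi(d\theta)$. Its VB approximation $\tilde\pi_{n,\alpha}$ in a family $\mathcal F$ is a minimizer over $\mathcal F$ of
$$F_n(\rho)=\alpha\int r_n\,d\rho+\mathcal K(\rho,\pi),$$
where $F_n(\rho)=\infty$ if $\mathcal K(\rho,\pi)=\infty$. We assume that a measurable minimizer exists. If $\mathcal F$ contains all distributions, then $\tilde\pi_{n,\alpha}=\pi_{n,\alpha}$.

The squared Hellinger distance between the rows at $x$, its stationary average, and its sum along the trajectory are
$$f_\theta(x)=1-\int\sqrt{p_\theta(y|x)\,p_{\theta_0}(y|x)}\;\nu(x,dy),\qquad H^2(\theta)=q(f_\theta),\qquad T_n(\theta)=\sum_{t=0}^{n-1}f_\theta(X_t).$$
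Our loss is $H^2$. The KL rate is $\kappa(\theta)=\int\mathcal K(P(x,\cdot),P_\theta(x,\cdot))\,q(dx)$.

#### 1.1.1 Markov chains

The definitions here refer to the stationary chain, $X_0\sim q$. By the Markov property, its α-mixing coefficients are
$$\alpha_k=\sup_{A,B}\big|\Pr(X_0\in A,\,X_k\in B)-q(A)q(B)\big|.$$
The chain is α-mixing if $\alpha_k\to0$.

**Definition 1.1.** The chain is *α-mixing up to a finite period* if there is a partition $S_0,\dots,S_{d-1}$ of $S$ with two properties. Almost surely the chain moves from $S_i$ to $S_{i+1 \bmod d}$. For each $i$, the chain $(X_{dk})_{k\ge0}$ conditioned on $X_0\in S_i$ is α-mixing.

Every positive Harris chain has this property [19, Chapter 13]. Next, for a function $g$ on $S$ with values in $\mathbb R$ or in a Hilbert space, and for a set $A$, put
$$\Delta_k(g)=\mathrm E\|g(X_k)-g(X_0)\|^2,\qquad \partial A=\Pr(X_0\in A,\,X_1\notin A).$$
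Stationarity gives $\partial A=\partial A^c$ and $\Delta_k(1_A)\le 2k\,\partial A$. For real $g$, the Dirichlet form is $\mathcal E(g)=\frac12\Delta_1(g)=\langle g,g-Pg\rangle$. The *spectral gap* $\gamma$ is the infimum of $\mathcal E(g)/\mathrm{Var}(g)$ over non-constant $g\in L^2(q)$.

**Definition 1.2.** The *profile* of the chain is the function of $\epsilon\ge0$ given by
$$\Psi(\epsilon)=\sup\big\{\mathrm{Var}(g):\ g:S\to[0,1],\ \ \Delta_k(g)\le k\epsilon\ \text{ for all }k\ge1\big\}.$$

Thus $\Psi(\epsilon)$ is the largest variance of a bounded observable whose mean square displacement grows at rate at most $\epsilon$. For reversible chains only the constraint $k=1$ matters, and $\Psi$ encodes the weak Poincaré inequality of the chain [6, 22]. The profile is non-decreasing, and replacing $g$ by $g/\sqrt c$ shows that
$$\Psi(c\epsilon)\le c\,\Psi(\epsilon)\qquad(c\ge1).\tag{1}$$

## 2. A Risk Bound for the Transition Kernel

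We use the first and third conditions of [7, Theorem 2.1].

**Assumption 2.1 (prior mass at rate $\epsilon$).** There is a non-random $\rho_n\in\mathcal F$ with
$$\int\mathcal K\big(P^{(n)}_{\theta_0},P^{(n)}_\theta\big)\,\rho_n(d\theta)\le n\epsilon\qquad\text{and}\qquad\mathcal K(\rho_n,\pi)\le n\epsilon.$$

Adding a variance condition, [7, Theorem 2.1] bounds the posterior mean of the Rényi divergence
$$D_\alpha\big(P^{(n)}_\theta,P^{(n)}_{\theta_0}\big)=\frac1{\alpha-1}\log\mathrm E\,e^{-\alpha r_n(\theta)}$$
by a multiple of $n\epsilon$. The following example explains why we take a different route.

**Example 2.1 (countdown chains).** Let $w$ be a law on $\{1,2,\dots\}$ with $w_1>0$ and mean $M<\infty$. The *countdown chain* has states $(l,j)$ with $0\le j<l$. It moves from $(l,j)$ to $(l,j-1)$ if $j\geq1$, and from $(l,0)$ to $(l',l'-1)$ with probability $w_{l'}$. Its invariant law is $q(l,j)=w_l/M$.

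Take $w_l\propto l^{-b-2}$ with $b>3$. For $\theta\in[1/4,3/4]$, let $P_\theta$ be the countdown chain of $(1-\theta)\delta_1+\theta w$, started from its invariant law. The logarithms of the nonzero transition and invariant probabilities are Lipschitz in $\theta$, uniformly over states. Also $\sum_k\alpha_k^{1/3}<\infty$, by Fact A.4. With a uniform prior and unrestricted $\mathcal F$, [7, Theorem 3.1] therefore applies, with $n\epsilon$ of order $\sqrt n$.

However, the path that starts at $(n+1,n)$ has probability at least $w_{n+1}/(4M)$ under every $\theta$. Hence
$$\sup_\theta D_\alpha\big(P^{(n)}_\theta,P^{(n)}_{\theta_0}\big)=O(\log n),$$
although $H^2(\theta)\ge c(\theta-\theta_0)^2$ for a constant $c>0$. A bound of order $\sqrt n$ on $D_\alpha$ excludes no value of $\theta$.

Our argument has two steps. The first controls the error at the visited states and the complexity of the posterior. It is a martingale version of the argument in [4, 29].

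**Proposition 2.1.** *Under Assumption 2.1, for any initial law,*
$$\mathrm E\,\mathcal K(\tilde\pi_{n,\alpha},\pi)\le\frac{2n\epsilon}{1-\alpha},\qquad \mathrm E\int T_n\,d\tilde\pi_{n,\alpha}\le\frac{n\epsilon}{\alpha(1-\alpha)}.$$

The second step passes from the visited states to the invariant law. It holds for any jointly measurable family of functions $f_\theta:S\to[0,1]$.

**Proposition 2.2.** *Let $Y=(Y_0,\dots,Y_{n-1})$ be a chain with kernel $P$ and $Y_0\sim q$. Let $\hat\rho_Y$ be a distribution on $\Theta$ that depends measurably on $Y$ and satisfies $\mathrm E\,\mathcal K(\hat\rho_Y,\pi)\le n\eta$. Then*
$$\mathrm E\int q(f_\theta)\,\hat\rho_Y(d\theta)\le\frac2n\,\mathrm E\int\sum_{t<n}f_\theta(Y_t)\,\hat\rho_Y(d\theta)+160\,\Psi(8\eta).$$

Together these give the upper bound.

**Theorem 2.1.** *If $q^{(0)}=q$ and Assumption 2.1 holds, then*
$$\mathrm E\int H^2\,d\tilde\pi_{n,\alpha}\le\frac{2\epsilon}{\alpha(1-\alpha)}+\frac{2560}{1-\alpha}\,\Psi(\epsilon).$$

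*Proof.* Take $Y=(X_0,\dots,X_{n-1})$ and $\hat\rho_Y=\mathrm E[\tilde\pi_{n,\alpha}\mid Y]$. By Proposition 2.1 and the convexity of $\mathcal K$, Proposition 2.2 applies with $\eta=2\epsilon/(1-\alpha)$. Conclude with the second bound of Proposition 2.1 and (1). ∎

## 3. Stationary Data-Generating Chains

Throughout this section $q^{(0)}=q$. We begin with consistency for a fixed model, prior and variational family.

**Definition 3.1.** The pair $(\pi,\mathcal F)$ has *KL support* if for each $\delta>0$ some $\rho\in\mathcal F$ satisfies
$$\mathcal K(\rho,\pi)<\infty,\qquad \int\mathcal K(q,q^{(0)}_\theta)\,\rho(d\theta)<\infty,\qquad\int\kappa\,d\rho\le\delta.$$

For the conditional likelihood and unrestricted $\mathcal F$, this is the usual requirement that $\pi(\kappa<\delta)>0$ for all $\delta>0$.

**Theorem 3.1.**

*(i) Suppose the chain is α-mixing up to a finite period. Then for every $\alpha\in(0,1)$, every model and every $(\pi,\mathcal F)$ with KL support,*
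$$\int H^2\,d\tilde\pi_{n,\alpha}\to0\quad\text{almost surely.}$$

*(ii) Otherwise there are a countable model, a prior with KL support (for unrestricted $\mathcal F$), and $c>0$ such that for every $\alpha\in(0,1]$,*
$$\pi_{n,\alpha}(H^2\ge c)\to1\quad\text{almost surely.}$$

In [7], α-mixing serves to bound the variance of the log-likelihood ratio. Theorem 3.1 gives it a different role: apart from periodicity, it is exactly the property under which the consistency theorem of Walker and Hjort [25] remains true. Part (i) covers every positive Harris chain, however slowly it mixes. Ergodicity alone is not enough.

**Example 3.1.** Consider the linear model $X_{t+1}=X_t/2+W_{t+1}$ with i.i.d. noise. With Gaussian noise, part (i) applies. If $W_t$ is uniform on $\{0,1/2\}$, the chain is ergodic and $q$ is uniform on $[0,1)$. But $X_0=2^kX_k \bmod 1$, so the chain is not α-mixing [5], and neither is any skeleton in Definition 1.1. Part (ii) applies, although the chain contracts geometrically.

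We turn to rates. Fix $(P,q)$ and define
$$\mathcal R_\alpha(\epsilon)=\sup\ \mathrm E\int H^2\,d\tilde\pi_{n,\alpha},$$
where the supremum is over all sample sizes, models, priors and families $\mathcal F$ that satisfy Assumption 2.1 at rate $\epsilon$. This is the best risk bound for the given chain that depends on the statistical problem only through $\epsilon$.

**Theorem 3.2.** *For every stationary Markov chain, every $\alpha\in(0,1)$ and every $\epsilon\in(0,1]$,*
$$10^{-6}\max\{\epsilon,\Psi(\epsilon)\}\ \le\ \mathcal R_\alpha(\epsilon)\ \le\ \frac{2562}{\alpha(1-\alpha)}\max\{\epsilon,\Psi(\epsilon)\}.$$
*The lower bound already holds for exact tempered posteriors in well-specified models with two elements.*

So neither a large model nor a variational approximation can increase the worst-case risk by more than a constant factor. The profile is easy to relate to familiar ergodic properties. Below, $C_\alpha$ depends only on $\alpha$.

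**Corollary 3.1.**

*(i) For $\epsilon\le1$, $\mathcal R_\alpha(\epsilon)\le C_\alpha\inf_{k\ge1}(k\epsilon+\alpha_k)$. As $\epsilon\to0$, this is $O(\epsilon^{b/(b+1)})$ if $\alpha_k=O(k^{-b})$, and $O(\epsilon\log(1/\epsilon))$ if $\alpha_k$ decays geometrically.*

*(ii) $\mathcal R_\alpha(\epsilon)=O(\epsilon)$ if and only if $\gamma>0$. In that case $\mathcal R_\alpha(\epsilon)\le C_\alpha(1+1/\gamma)\,\epsilon$.*

*(iii) The countdown chain with $w_l=2^{-l}$ satisfies the geometric drift condition of Fact A.3, but $\mathcal R_\alpha(\epsilon)\asymp\epsilon\log(1/\epsilon)$ as $\epsilon\to0$.*

A geometrically ergodic chain can lack an $L^2$ spectral gap [16]. Parts (ii) and (iii) give the statistical cost of this.

The lower bound in Theorem 3.2 uses a sample size chosen in terms of $\epsilon$. The next result shows that the two rates in Corollary 3.1(i) are also sharp when $n\epsilon$ is large, and for every estimator.

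**Proposition 3.1.** *Fix $b>0$. For all $1\le N\le n$ there is a family of $2^N$ stationary chains on a countable space, each with $\alpha_k\le Ck^{-b}$, over which every estimator of the kernel has maximal expected loss $H^2$ at least $c\,(N/n)^{b/(b+1)}$. The constants $c,C>0$ depend only on $b$. The same holds with $\alpha_k\le Ce^{-ck}$ and lower bound $c\,(N/n)\log(en/N)$, with universal constants.*

On these families the uniform prior satisfies Assumption 2.1 with $\epsilon=(N\log2)/n$. The tempered posterior therefore attains both lower bounds up to constants.

## 4. Non-Stationary Data-Generating Chains

An arbitrary initial law adds one term to the bound.

**Theorem 4.1.** *Under Assumption 2.1, for any $q^{(0)}$,*
$$\mathrm E\int H^2\,d\tilde\pi_{n,\alpha}\le\frac{4\epsilon}{\alpha(1-\alpha)}+\frac{5120}{1-\alpha}\,\Psi(\epsilon)+3\,\big\|q^{(0)}P^{\lfloor n/2\rfloor}-q\big\|_{TV}.$$

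**Example 4.1.** Let $X_{t+1}=m_0(X_t)+W_{t+1}$ with standard Gaussian noise. Assume $\mathrm EX_0^2<\infty$ and $|m_0(x)|\le\lambda|x|+B$ with $\lambda<1$. This includes the linear model of [7] for every $|\theta_0|<1$. Put a prior on the regression function $m$ and use the conditional likelihood. With $\|m\|_*=\sup_x|m(x)|/(1+|x|)$, suppose that for some $\epsilon\le1$,
$$\pi\big(\|m-m_0\|_*^2\le\epsilon\big)\ge e^{-n\epsilon}.$$

The KL divergence between path laws is $\frac12\sum_{t<n}\mathrm E(m-m_0)^2(X_t)$, and $\sup_t\mathrm EX_t^2<\infty$. Conditioning $\pi$ on the ball above therefore verifies Assumption 2.1 at rate $O(\epsilon)$. Fact A.3 applies with $V(x)=1+|x|$, and $f_m=1-e^{-(m-m_0)^2/8}$. Since $\Psi(\epsilon)\le\inf_k(k\epsilon+\alpha_k)$ by (9) below, Theorem 4.1 gives
$$\mathrm E\int q\big(1\wedge(m-m_0)^2\big)\,\pi_{n,\alpha}(dm)\le C\big(\epsilon\log(e/\epsilon)+e^{-cn}\big).$$
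No entropy condition is involved, and the prior may charge functions $m$ whose chains are explosive.

## 5. Misspecified Models

The upper bounds above do not require $\theta_0\in\Theta$. To display the approximation error, let $\kappa^*=\inf_\Theta\kappa$, assumed finite.

**Corollary 5.1.** *Let the chain be stationary and use the conditional likelihood. If some $\rho_n\in\mathcal F$ satisfies $\int\kappa\,d\rho_n\le\kappa^*+\epsilon$ and $\mathcal K(\rho_n,\pi)\le n\epsilon$, then*
$$\mathrm E\int H^2\,d\tilde\pi_{n,\alpha}\le C_\alpha\big\{\kappa^*+\Psi(\kappa^*)+\epsilon+\Psi(\epsilon)\big\}.$$

*Proof.* Here $\mathcal K(P^{(n)}_{\theta_0},P^{(n)}_\theta)=n\kappa(\theta)$, so Theorem 2.1 applies at rate $\kappa^*+\epsilon$. By (1), $\Psi$ is subadditive. ∎

## 6. Conclusion

For a stationary Markov chain, one function decides what prior mass can guarantee about the transition kernel. Consistency holds for all priors with KL support exactly when $\Psi(0+)=0$, which is α-mixing up to a finite period (Lemma B.1). The worst-case risk at prior mass rate $\epsilon$ is of order $\max\{\epsilon,\Psi(\epsilon)\}$.

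Our rates hold in expectation, and the numerical constants have not been optimized. Sharp deviation bounds remain open, as does the worst-case risk for a given chain when both $n$ and $\epsilon$ are fixed. The proof of Proposition 2.2 uses the Markov property in both directions of time, so an extension to general stationary processes would need a different argument.

## Appendix A. Facts Related to Markov Chains

We use four known results.

**Fact A.1** (Donsker–Varadhan [13]). If $\int e^h d\pi<\infty$ and $\mathcal K(\rho,\pi)<\infty$, then $\int h^+d\rho<\infty$ and $\int h\,d\rho\le\mathcal K(\rho,\pi)+\log\int e^hd\pi$.

**Fact A.2** (Cheeger's inequality [17]). If a stationary reversible chain with marginal $\mu$ has $\partial A\ge\eta\,\mu(A)$ whenever $\mu(A)\le1/2$, then its spectral gap is at least $\eta^2/8$.

If $P^*$ is the time reversal of $P$, the reversible kernel $(P+P^*)/2$ has the same $\partial$ and $\mathcal E$ as $P$. So Fact A.2 also applies to $P$.

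**Fact A.3** (geometric drift [19, Chapters 14–15]). Suppose a $\psi$-irreducible aperiodic chain satisfies $PV\le\lambda V+B1_D$, where $V:S\to[1,\infty)$, $\lambda<1$ and $D$ is petite. Then $q(V)<\infty$ and $\|P^k(x,\cdot)-q\|_{TV}\le CV(x)e^{-ck}$. In particular, $\alpha_k$ decays geometrically.

**Fact A.4** (renewal estimate, a special case of [28, Theorem 2]). Suppose $w_1>0$ and $\sum_{l\ge k}w_l=O(k^{-b-1})$ with $b>0$. After $k$ steps from a state with $j=0$, the countdown chain is within $O(k^{-b})$ of $q$ in total variation. Since $q(j>k/2)=O(k^{-b})$, it follows that $\alpha_k=O(k^{-b})$.

The next lemma extends Definition 1.2 to vector-valued observables, with a constant independent of the dimension. Here $\mathrm{Var}(\phi)=\frac12\iint\|\phi(x)-\phi(y)\|^2q(dx)q(dy)$. The random cosine in the proof is the familiar device of [21].

**Lemma A.1.** *Let $\phi$ map $S$ into the unit ball of a separable Hilbert space, and let $\epsilon>0$. If $\Delta_k(\phi)\le k\epsilon$ for all $k\geq1$, then $\mathrm{Var}(\phi)\le40\,\Psi(\epsilon)$.*

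*Proof.* Write $\Psi=\Psi(\epsilon)$ and $m=\lfloor16\Psi/\epsilon\rfloor+1$. We first show that every $g:S\to[0,1]$ satisfies
$$\mathrm{Var}(g)\le\Psi+\frac1m\sum_{j=0}^{m-1}\Delta_j(g).\tag{2}$$
Let $v=\mathrm{Var}(g)$ and $h=\frac1m\sum_{j<m}P^jg$. Then $\mathrm{Var}(h)\le v$ and $\|h-Ph\|_2=\|g-P^mg\|_2/m\le2\sqrt v/m$. Hence, for all $k$,
$$\Delta_k(h)=2\langle h-q(h),\,h-P^kh\rangle\le4kv/m.$$
By (1) and the choice of $m$, $\mathrm{Var}(h)\le\Psi(4v/m)\le\max\{\Psi,v/4\}$. Therefore
$$v-\frac1{2m}\sum_{j<m}\Delta_j(g)=\mathrm{Cov}(g,h)\le\sqrt{v\max\{\Psi,v/4\}}\le\frac{v+\Psi}2,$$
which is (2).

By projection and monotone convergence, we may assume that $\phi$ takes values in $\mathbb R^d$. Let $G$ be a standard Gaussian vector and let $U$ be an independent uniform angle. Set $g(x)=\frac12\{1+\cos(\langle G,\phi(x)\rangle+U)\}$. With $D=\|\phi(x)-\phi(y)\|^2\in[0,4]$,
$$\mathrm E_{G,U}\big(g(x)-g(y)\big)^2=\tfrac14\big(1-e^{-D/2}\big)\in[D/20,\,D/8].$$
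Averaging (2) over $(G,U)$ gives $\mathrm{Var}(\phi)/20\le\Psi+(m-1)\epsilon/16\le2\Psi$. ∎

## Appendix B. Almost Invariant Sets

In this appendix the chain is stationary. The first lemma is close in spirit to Rosenblatt's work on uniform ergodicity and strong mixing [23], and to the criteria for weak Poincaré inequalities in [6, 22]. We prove the form that we need.

**Lemma B.1.** *The following are equivalent.*

*(a) The chain is α-mixing up to a finite period.*

*(b) If $\partial A_j\to0$, then $q(A_j)q(A_j^c)\to0$.*

*(c) $\Psi(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* (a)⇒(b). Each $S_i$ has mass $1/d$. Let $a_{ij}=q(A_j\mid S_i)$, and let $\alpha'_k$ be the mixing coefficients of the skeleton on $S_0$. For every $k$,
$$a_{0j}(1-a_{0j})\le\Pr(X_0\in A_j,\,X_{dk}\notin A_j\mid X_0\in S_0)+\alpha'_k\le d^2k\,\partial A_j+\alpha'_k.$$
So $a_{0j}(1-a_{0j})\to0$. Also $|a_{ij}-a_{i+1,j}|\le d\,\partial A_j$, whence $q(A_j)-a_{0j}\to0$.

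(b)⇒(c). For each $\delta>0$ there is $C_\delta$ with $q(A)q(A^c)\le\delta+C_\delta\,\partial A$ for all $A$. Integrating over the level sets $A_s=\{g>s\}$ of $g:S\to[0,1]$ gives
$$\mathrm{Var}(g)\le\int_0^1q(A_s)q(A_s^c)\,ds\le\delta+\tfrac12C_\delta\,\mathrm E|g(X_1)-g(X_0)|.$$
Hence $\Psi(\epsilon)\le\delta+C_\delta\sqrt\epsilon$.

(c)⇒(a). A map $\phi$ into a unit ball satisfies $\Delta_k(\phi)\le\min\{k^2\Delta_1(\phi),4\}\le2k\sqrt{\Delta_1(\phi)}$. So Lemma A.1 shows that, for maps $\phi_j$ into unit balls of real or complex Hilbert spaces,
$$\Delta_1(\phi_j)\to0\quad\Longrightarrow\quad\mathrm{Var}(\phi_j)\to0.\tag{3}$$

*Step 1: the period.* Call a function $\chi$ of modulus one an eigenfunction, with eigenvalue $z$, if $\chi(X_1)=z\chi(X_0)$ almost surely. The eigenvalues form a subgroup of the circle. If $z\ne1$, then $q(\chi)=0$, so $\mathrm{Var}(\chi)=1$, while $\Delta_1(\chi)=|z-1|^2$. By (3), the eigenvalue $1$ is isolated. The group therefore consists of the $d$-th roots of unity for some $d$.

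Again by (3), eigenfunctions with the same eigenvalue are proportional. Choose $\chi$ whose eigenvalue $\omega$ is a primitive $d$-th root of unity, normalized so that $\chi^d=1$. The chain passes cyclically through the sets $S_i=\{\chi=\omega^i\}$, and every eigenfunction is constant on each $S_i$.

Let $\mathcal G$ be the set of real $g$ with $|g|\le1$ and $q(g1_{S_i})=0$ for all $i$. Then $P\mathcal G\subset\mathcal G$. It suffices to show that $\sup_{g\in\mathcal G}\|P^Lg\|_2\to0$ as $L\to\infty$, because (a) then follows by taking $g=1_B-q(B\mid S_i)1_{S_i}$ with $B\subset S_i$. The supremum is non-increasing in $L$. Suppose, for a contradiction, that for some $\delta>0$ and every $L$ there is $g\in\mathcal G$ with $\|P^Lg\|_2^2\ge\delta$.

*Step 2: approximate eigenfunctions.* Put $g_t=P^{L-1-t}g$ for $0\le t<L$, and $g_L=g_0$. The sequence $(g_t(X_t))_{t<L}$ is a martingale bounded by $1$. Using stationarity, and bounding the last term by $4$, we get
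$$\sum_{t<L}\mathrm E\big(g_{t+1}(X_1)-g_t(X_0)\big)^2\le5.$$
For each $L$-th root of unity $z$, let $c_z=\frac1L\sum_{t<L}z^tg_t$ and $e_z=\mathrm E|c_z(X_1)-zc_z(X_0)|^2$. Parseval's identity gives
$$\sum_ze_z\le5/L,\qquad\sum_z|c_z(x)|^2\le1\ \text{ for all }x,\qquad\sum_z\|c_z\|_2^2\ge\delta.$$
The vector $(|c_z|)_z$ has $\Delta_1\le5/L$, so (3) gives $\sum_z\mathrm{Var}|c_z|\to0$. We can therefore choose $z=z_L$ with $\|c_z\|_2>0$ and $(e_z+\mathrm{Var}|c_z|)/\|c_z\|_2^2\to0$.

The functions $u_L=c_{z_L}/\|c_{z_L}\|_2$ integrate to zero on each $S_i$, and $|u_L|\to1$ in $L^2$. Let $\chi_L=u_L/|u_L|$, with value $1$ where $u_L=0$. Then $\|\chi_L-u_L\|_2\to0$ and $\mathrm E|\chi_L(X_1)-z_L\chi_L(X_0)|^2\to0$.

*Step 3: passage to the limit.* Along a subsequence, $z_L$ converges. Then $\Delta_1(\chi_L\bar\chi_{L'})\to0$ as $L,L'\to\infty$, and (3) gives $|\langle\chi_L,\chi_{L'}\rangle|\to1$. After passing to a further subsequence and multiplying by constants of modulus one, $(\chi_L)$ is Cauchy in $L^2$. Its limit is an eigenfunction that integrates to zero on each $S_i$. This contradicts Step 1. ∎

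The second lemma gives an almost sure exponential bound without any mixing rate. Its first step produces a spectral gap on a large set. That phenomenon is known for strongly ergodic group actions [11], and we borrow the maximal set argument of [18]. Compare also [12].

**Lemma B.2.** *Suppose the conditions of Lemma B.1 hold. For each $\delta\in(0,1]$ there is $c>0$ such that, for every model and prior, almost surely*
$$\int_{\{H^2\ge\delta\}}e^{-T_n(\theta)}\,\pi(d\theta)\le e^{-cn}\quad\text{for all large }n.$$

*Proof. Step 1: a gap on a large set.* By (b), there is $\eta>0$ with $\partial A>\eta\,q(A)$ whenever $\delta/2\le q(A)\le3/4$. Call $B$ a *trap* if $q(B)\le\delta/2$ and $\partial B\le\eta\,q(B)$. The empty set is a trap, and so is the union of an increasing sequence of traps. Hence there is a trap $B$ that is maximal up to null sets. Let $G=B^c$, and let $J$ be the symmetrized law of $(X_0,X_1)$.

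Let $A\subset G$ with $0<q(A)\le q(G)/2$, so that $q(A\cup B)\le3/4$. If $J(A\times(G\setminus A))\le\eta\,q(A)$, then $\partial(A\cup B)\le\eta\,q(A\cup B)$. By the choice of $\eta$, the set $A\cup B$ would then be a larger trap. So $J(A\times(G\setminus A))>\eta\,q(A)$.

Apply Fact A.2 to the kernel $(P+P^*)/2$ on $G$, with moves out of $G$ rejected. This gives $s\ge1$ such that
$$\int_G(u-\bar u)^2dq\le s\,\mathcal E(u)\qquad\text{for all }u\in L^2(q),$$
where $\bar u$ is the mean of $u$ on $G$.

Now let $f:S\to[0,1]$ with $q(f)\ge\delta$. Then $q(f1_G)\ge\delta/2$, so $(\delta/2)\bar u^2\le2q(fu^2)+2s\,\mathcal E(u)$. Also $q(1_Gu^2)\le s\,\mathcal E(u)+\bar u^2$. With $a=\delta/(5s)$, which does not depend on $f$, we obtain
$$a\,q(1_Gu^2)\le\mathcal E(u)+q(fu^2).\tag{4}$$

*Step 2: an exponential moment.* Put $h=e^{(a1_G-f)/2}$ and $Qv=hP(hv)$. For $u=hv$, (4) gives
$$\langle v,Qv\rangle=q(u^2)-\mathcal E(u)\le q\big(u^2(1+f-a1_G)\big)\le q(u^2h^{-2})=\|v\|_2^2.$$
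Let $z=e^{-a/8}$ and $v=\sum_{j<n}z^jQ^jh$. Since $0\le v\le h+zQv$, we have $\|v\|_2^2\le\|v\|_2\|h\|_2+z\|v\|_2^2$. Thus $\|v\|_2\le\|h\|_2/(1-z)$, and
$$\mathrm E\exp\sum_{t<n}(a1_G-f)(X_t)=\langle h,Q^{n-1}h\rangle\le z^{-n}\langle h,v\rangle\le\frac{e^a}{1-z}\,e^{an/8}.$$

*Step 3: the almost sure bound.* Take $f=f_\theta$ and integrate over $\{H^2\ge\delta\}$ with respect to $\pi$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$\exp\Big(a\sum_{t<n}1_G(X_t)\Big)\int_{\{H^2\ge\delta\}}e^{-T_n}d\pi\le e^{an/4}.$$
Condition (b) implies ergodicity, and $q(G)\ge1/2$. So $\sum_{t<n}1_G(X_t)\ge3n/8$ eventually, and we may take $c=a/8$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Proposition 2.1

Let $Z_n=\int e^{-r_n}d\pi$ and $Z'_n=\int e^{T_n-r_n/2}d\pi$. Both are non-negative supermartingales with mean at most $1$. For $Z'_n$, this holds because the square root of the one-step likelihood ratio has conditional mean $1-f_\theta(X_t)\le e^{-f_\theta(X_t)}$.

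If $F_n(\rho)<\infty$, Fact A.1 gives
$$-\int r_n\,d\rho\le\mathcal K(\rho,\pi)+\log Z_n,\qquad\int T_n\,d\rho\le\frac12\int r_n\,d\rho+\mathcal K(\rho,\pi)+\log Z'_n.$$
Substituting $\int r_nd\rho=\{F_n(\rho)-\mathcal K(\rho,\pi)\}/\alpha$ and using $\alpha<1$, we obtain
$$(1-\alpha)\,\mathcal K(\rho,\pi)\le F_n(\rho)+\alpha\log Z_n,\qquad\int T_n\,d\rho\le\frac{F_n(\rho)}{2\alpha}+\frac{\mathcal K(\rho,\pi)}2+\log Z'_n.\tag{5}$$
Take $\rho=\tilde\pi_{n,\alpha}$. We have $F_n(\tilde\pi_{n,\alpha})\le F_n(\rho_n)$ and $\mathrm EF_n(\rho_n)\le2n\epsilon$. Both claims follow on using $\log x\le x-1$ and taking expectations. ∎

### C.2 Proof of Proposition 2.2

Draw $\vartheta$ from $\hat\rho_Y$ and let $\lambda$ be its marginal law. As in [27], we work with the mutual information $I=I(\vartheta;Y)$, which satisfies $I\le\mathrm E\,\mathcal K(\hat\rho_Y,\pi)\le n\eta$. The idea is that the conditional law of $\vartheta$ given the current state is a slowly moving observable, so that Lemma A.1 applies to it.

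For $D\subset\{0,\dots,n-1\}$, let $I_D=I(\vartheta;(Y_t)_{t\in D})$. Let $\phi_D$ be the square root of the $\lambda$-density of the conditional law of $\vartheta$ given $(Y_t)_{t\in D}$. This is a random unit vector in $L^2(\lambda)$, and $\phi_\emptyset=1$. Write $\phi_{\{t\}}=\phi_t(Y_t)$, where $\phi_t:S\to L^2(\lambda)$. Since $\|\sqrt p-\sqrt{p'}\|^2\le\mathcal K(p,p')$ for densities $p,p'$,
$$\mathrm E\|\phi_{D'}-\phi_D\|^2\le I_{D'}-I_D\qquad(D\subset D').\tag{6}$$

Let $k\ge1$ and $t+k<n$. By the chain rule and the Markov property,
$$\begin{aligned}I_{\{t,t+k\}}-I_{\{t\}}&=I(\vartheta;Y_{t+k}\mid Y_t)\le I(\vartheta,Y_0,\dots,Y_{t-1};\,Y_{t+k}\mid Y_t)\\&=I(\vartheta;Y_{t+k}\mid Y_0,\dots,Y_t)\le I_{[0,t+k]}-I_{[0,t]}.\end{aligned}$$
The sum of the right side over $t$ is at most $kI$, since each increment of $s\mapsto I_{[0,s]}$ is counted at most $k$ times. The reversed sequence is also Markov, so $\sum_t(I_{\{t,t+k\}}-I_{\{t+k\}})\le kI$ as well. Comparing $\phi_{\{t\}}$ and $\phi_{\{t+k\}}$ with $\phi_{\{t,t+k\}}$ through (6) gives
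$$\sum_{t:\,t+k<n}\mathrm E\|\phi_{t+k}(Y_{t+k})-\phi_t(Y_t)\|^2\le4kI.$$

Extend the chain $Y$ to all times. For any $s,t$, comparison with $\phi_\emptyset$ gives $\mathrm E\|\phi_s(Y_k)-\phi_t(Y_0)\|^2\le4I$. Use this for the at most $k$ values of $t<n$ with $t+k\ge n$, and use stationarity for the others. For every $k\ge1$ we obtain
$$\sum_{t<n}\mathrm E\big\|\phi_{(t+k)\bmod n}(Y_k)-\phi_t(Y_0)\big\|^2\le8kI.$$

Define the unit vector $\phi(x)=\big(\frac1n\sum_{t<n}\phi_t(x)^2\big)^{1/2}$, with operations taken pointwise in $\theta$. This expression is unchanged by a cyclic shift of $t$. So the reverse triangle inequality in $\mathbb R^n$, applied for each $\theta$, gives $\Delta_k(\phi)\le8kI/n\le8k\eta$. If $\eta=0$ then $\phi=1$. Otherwise Lemma A.1 applies. In either case, with $u_\theta(x)=\phi(x)(\theta)$,
$$\int\mathrm{Var}(u_\theta)\,\lambda(d\theta)=\mathrm{Var}(\phi)\le40\,\Psi(8\eta).$$

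By Bayes' formula, $u_\theta^2$ is the $q$-density of $\frac1n\sum_{t<n}\Pr(Y_t\in\cdot\mid\vartheta=\theta)$. In particular $q(u_\theta^2)=1$, so $q((1-u_\theta)^2)=2(1-q(u_\theta))\le2\,\mathrm{Var}(u_\theta)$. From $1\le2u_\theta^2+2(1-u_\theta)^2$ and $0\le f_\theta\le1$, we conclude that
$$q(f_\theta)\le\frac2n\,\mathrm E\Big[\sum_{t<n}f_\theta(Y_t)\,\Big|\,\vartheta=\theta\Big]+4\,\mathrm{Var}(u_\theta).$$
Integrating with respect to $\lambda$ completes the proof. ∎

### C.3 Perturbed kernels

The lower bounds in Theorems 3.1 and 3.2 share one construction. Fix probability measures $\mu_1,\mu_2$ carried by disjoint sets $E_1,E_2$. Let $R(x,\cdot)=\mu_1$ if $P(x,E_1)\le1/2$, and $R(x,\cdot)=\mu_2$ otherwise. Then $\|R(x,\cdot)-P(x,\cdot)\|_{TV}\ge1/2$ for all $x$.

For a function $a:S\to[0,1/2]$, the *perturbation $a$* has initial law $q$ and kernel
$$(1-a(x))\,P(x,\cdot)+a(x)\,R(x,\cdot).$$
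All perturbations are dominated by $(P+R)/2$. If $P$ has Lebesgue densities, choosing $\mu_1,\mu_2$ with densities keeps the model in the setting of [7].

The one-step likelihood ratio of the perturbation to the truth is at least $1-a(x)$, and it equals $1$ where $a(x)=0$. The squared Hellinger distance is at least half the squared total variation distance, so
$$f_a(x)\ge a(x)^2/8.\tag{7}$$

### C.4 Proof of Theorem 3.1

*Part (i).* The chain is ergodic by Lemma B.1(b). For $\rho$ as in Definition 3.1, the ergodic theorem gives $F_n(\rho)/n\to\alpha\int\kappa\,d\rho\le\delta$ almost surely. Hence $\limsup F_n(\tilde\pi_{n,\alpha})/n\le0$. The supermartingales $Z_n$ and $Z'_n$ are almost surely bounded. So (5) shows that, almost surely,
$$\mathcal K(\tilde\pi_{n,\alpha},\pi)=o(n)\qquad\text{and}\qquad\int T_n\,d\tilde\pi_{n,\alpha}=o(n).$$

Fix $\delta\in(0,1]$, take $c$ from Lemma B.2, and let $h=cn1_{\{H^2\ge\delta\}}-T_n$. Almost surely $\int e^hd\pi\le2$ for large $n$. Fact A.1 then gives
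$$cn\,\tilde\pi_{n,\alpha}(H^2\ge\delta)\le\int T_n\,d\tilde\pi_{n,\alpha}+\mathcal K(\tilde\pi_{n,\alpha},\pi)+\log2=o(n).$$
Since $H^2\le1$ and $\delta$ is arbitrary, the claim follows.

*Part (ii).* By Lemma B.1, there is $c_0>0$ such that $\partial A$ can be made arbitrarily small among sets with $c_0\le q(A)\le1-c_0$.

For $i\ge1$, give prior mass $v_i=2^{-i-1}$ to the constant perturbation $a\equiv2^{-i}$. Its KL rate is at most $-\log(1-2^{-i})$, so the prior will have KL support. Let $L_{i,n}$ be its likelihood ratio $e^{-r_n}$, and put $W_n=\sum_i\sqrt{v_iL_{i,n}}$. This is a non-negative supermartingale, and (7) gives
$$\mathrm EW_n\le\sum_i\sqrt{v_i}\,(1-4^{-i}/8)^n\to0.$$

Choose $n_1<n_2<\cdots$ with $\mathrm EW_{n_j}\le2^{-j^2-j}$. Then choose sets $A_j$ with $c_0\le q(A_j)\le1-c_0$ and $2n_{j+1}\,\partial A_j\le2^{-j}$. Complete the prior by giving mass $2^{-j-2}$ to each of the perturbations $\frac121_{A_j}$ and $\frac121_{A_j^c}$, for $j\geq1$. By (7), all of these have $H^2\ge c_0/32$. The truth may be added to the model with prior mass zero.

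By the maximal inequality for supermartingales and the Borel–Cantelli lemma, almost surely the following two statements hold for all large $j$. First, $\sup_{n\ge n_j}W_n\le2^{-j^2}$. Second, the states $X_0,\dots,X_{n_{j+1}}$ lie either all in $A_j$ or all in $A_j^c$.

Take such a $j$ and $n_j\le n\le n_{j+1}$. One of the two perturbations of index $j$ has likelihood ratio $1$, and so has unnormalized posterior weight $2^{-j-2}$. By Jensen's inequality, the constant perturbations have total weight
$$\sum_iv_iL_{i,n}^\alpha\le\Big(\sum_iv_iL_{i,n}\Big)^\alpha\le W_n^{2\alpha}\le2^{-2\alpha j^2}.$$
Thus $\pi_{n,\alpha}(H^2<c_0/32)\le2^{\,j+2-2\alpha j^2}$, which tends to $0$. ∎

### C.5 Proof of Theorem 3.2

The upper bound follows from Theorem 2.1. For the lower bound, given a set $A$ and a sample size $n$, consider the model made of the truth and the perturbation $\frac121_A$. Give the truth prior mass $e^{-n\epsilon}$ and let $\mathcal F$ be unrestricted. Assumption 2.1 holds with $\rho_n=\delta_{\theta_0}$. By (7), the perturbation has loss at least $q(A)/32$.

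First take $A=S$ and $n=1$. The likelihood ratio is at least $1/2$, so the perturbation has posterior mass at least $(1-e^{-\epsilon})/2\ge\epsilon/4$. Hence $\mathcal R_\alpha(\epsilon)\ge\epsilon/128$.

For general $A$, the posterior equals the prior if $X_0,\dots,X_{n-1}$ avoid $A$. Since $1-e^{-x}\ge x/(1+x)$,
$$\mathcal R_\alpha(\epsilon)\ge\frac{q(A)}{32}\cdot\frac{n\epsilon}{1+n\epsilon}\cdot\Pr(X_0,\dots,X_{n-1}\notin A).\tag{8}$$
Let $g$ be admissible in the definition of $\Psi(\epsilon)$, with $\mathrm{Var}(g)>0$. We construct $A$ and $n$ from $g$.

*Choice of $A$.* Subtract a median from $g$. Either the positive or the negative part of the result, call it $u$, satisfies $\sigma:=q(u^2)\ge\mathrm{Var}(g)/2$. It also satisfies $q(u>0)\le1/2$ and $\Delta_k(u)\le k\epsilon$. For $s\in(0,1)$ let $B_s=\{u^2>s\}$. Then $\int_0^1q(B_s)\,ds=\sigma$, and by the Cauchy–Schwarz inequality
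$$\int_0^1\Pr(X_0\in B_s,\,X_k\notin B_s)\,ds=\tfrac12\,\mathrm E\big|u^2(X_k)-u^2(X_0)\big|\le\sqrt{k\epsilon\sigma}.$$

Let $\tau$ be an independent geometric time on $\{0,1,\dots\}$ with mean $m=\sigma/(64\epsilon)$. Put
$$\varphi_s(x)=\Pr(X_\tau\in B_s\mid X_0=x),\qquad A_s=\{\varphi_s\ge3/4\}.$$
Markov's inequality gives $q(B_s\setminus A_s)\le4\Pr(X_0\in B_s,\,X_\tau\notin B_s)$. Therefore
$$\int_0^1q(A_s)\,ds\ge\sigma-4\sqrt{m\epsilon\sigma}=\frac\sigma2=\int_0^1\frac{\sigma+q(B_s)}4\,ds.$$
Fix $s$ with $q(A_s)\ge(\sigma+q(B_s))/4$. Write $A=A_s$, $\varphi=\varphi_s$ and $\beta=q(B_s)=q(\varphi)$. Then $\beta\le1/2$, and $\beta>0$ because $q(A)>0$.

*Choice of $n$.* With $z=m/(1+m)$ we have $\varphi=(1-z)1_{B_s}+zP\varphi$. Hence $P\varphi-\varphi\le\varphi/m$. Let $\zeta$ be the first time $t\ge0$ with $X_t\in A$, and take $n=\lfloor m/(8\beta)\rfloor+1$. Then
$$\tfrac34\Pr(\zeta\le n-1)\le\mathrm E\,\varphi(X_{\zeta\wedge(n-1)})\le\beta+\frac{(n-1)\beta}m\le\frac58.$$
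So the probability in (8) is at least $1/6$. Moreover $n\epsilon\ge\sigma/(512\beta)$. Substituting into (8),
$$\mathcal R_\alpha(\epsilon)\ge\frac{\sigma+\beta}{128}\cdot\frac{\sigma}{\sigma+512\beta}\cdot\frac16\ge\frac{\sigma}{393216}\ge10^{-6}\,\mathrm{Var}(g).$$
Taking the supremum over $g$ completes the proof. ∎

### C.6 Proof of Corollary 3.1

(i) For $g:S\to[0,1]$, we have $\mathrm{Var}(g)=\frac12\Delta_k(g)+\mathrm{Cov}(g(X_0),g(X_k))$. Integrating over level sets shows that the covariance is at most $\alpha_k$. Hence
$$\Psi(\epsilon)\le k\epsilon/2+\alpha_k\qquad(k\ge1).\tag{9}$$
Apply Theorem 3.2, with $k$ of order $\epsilon^{-1/(b+1)}$ or $\log(1/\epsilon)$ for the two stated rates.

(ii) If $\gamma>0$, the constraint for $k=1$ gives $\Psi(\epsilon)\le\epsilon/(2\gamma)$. Conversely, if $\mathcal R_\alpha(\epsilon)=O(\epsilon)$, then Theorem 3.2 and (1) give $\Psi(\epsilon)\le C\epsilon$ for all $\epsilon$. Taking $g=1_A$ yields $q(A)q(A^c)\le\Psi(2\,\partial A)\le2C\,\partial A$. So $\gamma>0$ by Fact A.2.

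(iii) The chain is irreducible and aperiodic, and $\{j=0\}$ is an atom. The function $V(l,j)=(3/2)^j$ satisfies $PV\le\frac23V+2\cdot1_{\{j=0\}}$. The upper bound follows from Fact A.3 and part (i). The set $A=\{l\ge K\}$ has $q(A)=(K+1)2^{-K}$ and $\partial A\le2^{-K}$. Hence $\Psi(2^{1-K})\ge q(A)q(A^c)\ge K2^{-K-1}$ for $K\ge3$, and Theorem 3.2 gives the lower bound. ∎

### C.7 Proof of Proposition 3.1

Start from the countdown chain with $w_l\propto l^{-b-2}$, or with $w_l=2^{-l}$ in the geometric case. Each time a new length $l$ is drawn, draw also a uniform label $i\in\{1,\dots,N\}$ and keep it throughout the countdown. This defines a stationary chain $U_t=(l,j,i)$ with invariant law $\bar q(l,j,i)=w_l/(MN)$.

Let $K$ be the least integer with $\bar q(l\ge K)\le1/4$ and $\sum_{l\ge K}w_l\le N/(4n)$. Let $A_i$ be the set of states with $l\ge K$ and label $i$. For $\theta\in\{0,1\}^N$, let $X_t=(U_t,\xi_t)$, where the $\xi_t$ are independent Bernoulli variables given $U$. The mean of $\xi_t$ is $1/4+\theta_i/2$ if $U_{t-1}\in A_i$, and $1/2$ if $U_{t-1}$ lies in no $A_i$. Then $X$ is a stationary Markov chain whose invariant law satisfies $q_\theta(u,0)\ge\bar q(u)/4$.

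The label is refreshed at each renewal, and $X_k$ is generated from $U_{k-1}$. So Facts A.4 and A.3, applied to the unlabelled chain, give the stated mixing rates uniformly in $N$, $K$ and $\theta$.

Draw $\theta$ uniformly. Let $\Omega_i$ be the event that $U_{-1},\dots,U_{n-1}$ avoid $A_i$. Then
$$\Pr(\Omega_i^c)\le\bar q(A_i)+\frac n{MN}\sum_{l\ge K}w_l\le\frac12.$$
Given $\Omega_i$, the bit $\theta_i$ is uniform and independent of the data. For $u\in A_i$, the two possible rows at $(u,0)$ have squared Hellinger distance $1-\sqrt3/2>1/8$. By the triangle inequality, any estimated row has average squared distance at least $1/32$ from the two.

Summing over $i$ and $u\in A_i$, the Bayes risk is at least $\bar q(l\ge K)/256$. By the choice of $K$, this is of order $(N/n)^{b/(b+1)}$ in the polynomial case and $(N/n)\log(en/N)$ in the geometric case. ∎

### C.8 Proof of Theorem 4.1

Let $s=\lfloor n/2\rfloor$, $N=n-s\geq n/2$, $\mu=q^{(0)}P^s$ and $\tau=\|\mu-q\|_{TV}$. Put $Y'=(X_s,\dots,X_{n-1})$ and $\bar\rho_y=\mathrm E[\tilde\pi_{n,\alpha}\mid Y'=y]$. Let $Y$ be a stationary chain of length $N$. The density $a=d(\mu\wedge q)/dq$ takes values in $[0,1]$ and has $q(a)=1-\tau$. For every functional $\Phi\ge0$,
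$$\mathrm E[a(Y_0)\Phi(Y)]\le\mathrm E\,\Phi(Y'),$$
and the difference between the two sides is at most $\tau$ when $\Phi\le1$.

Define $\hat\rho_y=a(y_0)\bar\rho_y+(1-a(y_0))\pi$. By the convexity of $\mathcal K$ and Proposition 2.1,
$$\frac1N\,\mathrm E\,\mathcal K(\hat\rho_Y,\pi)\le\frac{4\epsilon}{1-\alpha},\qquad\frac1N\,\mathrm E\int\sum_{t<N}f_\theta(Y_t)\,\hat\rho_Y(d\theta)\le\frac{2\epsilon}{\alpha(1-\alpha)}+\tau.$$
Also $\mathrm E\int H^2d\tilde\pi_{n,\alpha}=\mathrm E\int H^2d\bar\rho_{Y'}\le\mathrm E\int H^2d\hat\rho_Y+\tau$. The theorem now follows from Proposition 2.2 and (1). ∎
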